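# Order Two Is Critical for Bounding Training Data Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Rényi differential privacy of order two implies a lower bound on the squared error of any unbiased attack that reconstructs a training sample. The restriction to order two looks like an accident of the proof. In this paper, we show that the best possible guarantee undergoes a phase transition at exactly this order. Over all data spaces in $\mathbb R^d$, the largest factor by which pure differential privacy can improve on the guarantee from order $\alpha$ is of order $\sum_{k\le d}k^{1-\alpha}$, after a budget adjustment that is needed only for very accurate attacks. This factor is polynomial in $d$ below order two, logarithmic at order two, and bounded above order two. More generally, we characterize the moment conditions on the privacy loss that protect as well as pure differential privacy in every dimension.

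## 1. Introduction

Trained models can reveal the samples they were trained on (Carlini et al., 2021; Balle et al., 2022). Differential privacy (DP) limits this leakage, and it is commonly tracked through Rényi differential privacy (RDP; Mironov, 2017). An RDP accountant reports a privacy parameter $\epsilon$ for each order $\alpha>1$. To interpret such a report, one needs to know what each order says about attacks.

Guo, Karrer, Chaudhuri and van der Maaten (2022) gave an answer for $\alpha=2$: an unbiased reconstruction attack has mean squared error (MSE) at least proportional to $1/(e^\epsilon-1)$. They listed the restriction to this order as a limitation. We ask whether there is a reason for it: *how does the best possible reconstruction guarantee depend on the Rényi order?* Existing evidence suggests that it hardly does. For example, locally private mean estimation on the cube has the same minimax rate at every order when $1\le\epsilon\le d$ (Duchi & Rogers, 2019).

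In this work, we show that on general data spaces the order matters, and that two is the critical value.

| Order | Best guarantee at a given target | Largest gain from pure DP at the hardest target |
|---|---|---|
| $1<\alpha<2$ | none | $\Theta_\alpha(d^{2-\alpha})$ |
| $\alpha=2$ | that of pure DP, up to a constant | $\Theta(\log d)$ |
| $\alpha>2$ | that of pure DP, up to a constant | $\Theta_\alpha(1)$ |

The last column is our main result (Theorems 2 and 3). It rests on a conversion that takes any RDP learner with an unbiased attack and builds a pure DP learner with an exactly unbiased attack of comparable error. The conversion applies to every compact data space and every $\epsilon\ge1$. This includes the large budgets at which membership inference bounds become vacuous.

Furthermore, we extend the conversion to accountants that bound the expectation of an arbitrary non-decreasing function $\psi$ of the likelihood ratio. Such an accountant matches pure DP in all dimensions if and only if $\sum_k1/\psi(k)$ converges (Theorem 5). Order two is critical because it corresponds to the harmonic series.

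## 2. Background

**Differential privacy.** Let $P,P'$ be the output distributions of a learner on two datasets that differ by replacing one sample. Let $\Lambda=dP/dP'\in[0,\infty]$ be the ratio of their densities. The learner is $(\alpha,\epsilon)$-RDP if
$$\mathbb E_P[\Lambda^{\alpha-1}]\le e^{(\alpha-1)\epsilon}$$
for all such pairs. It is $\epsilon$-DP, or *pure* DP, if always $P\le e^\epsilon P'$; we treat this as the case $\alpha=\infty$. For fixed $\epsilon$, the condition becomes stronger as $\alpha$ grows.

**Guarantees against reconstruction.** Guo et al. (2022) applied the Hammersley–Chapman–Robbins bound (HCRB; Chapman & Robbins, 1951) to each coordinate. Nikolov & Tang (2023), building on Edmonds et al. (2020), applied it in every direction. They characterized unbiased private mean estimation for small $\epsilon$ by an ellipsoid enclosing the data space. Mukherjee & Lokam (2023) gave reconstruction bounds at every order, which depend on the data space only through its diameter.

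**From relaxed to pure privacy.** Bun et al. (2018) and Cheu et al. (2019) converted $(\epsilon,\delta)$-DP local protocols into $O(\epsilon)$-DP ones when $\delta$ is sufficiently small. Their guarantees concern total variation distance, which controls neither bias nor variance. Lin et al. (2025) obtained pure DP by post-processing a $d$-dimensional output, taking $\log(1/\delta)$ at least of order $d$. Our conversion preserves the mean exactly, and its privacy budget does not depend on $d$.

## 3. Formalizing the Best Possible Guarantee

**Threat model.** We use the attack game of Guo et al. (2022). The data space $\mathcal Z\subset\mathbb R^d$ is compact, with Euclidean diameter $\Delta>0$. The adversary knows every training sample except the target $z\in\mathcal Z$. It observes the model and outputs a reconstruction $Y$, whose law we denote by $P_z$. We call the family $(P_z)_{z\in\mathcal Z}$ a *channel*. It is *unbiased* if $P_z$ has mean $z$ for every $z$.

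If the learner is $(\alpha,\epsilon)$-RDP, then every pair $P_z,P_{z'}$ satisfies the same inequality, by post-processing. Conversely, every channel with this property arises in the game: the learner applies it independently to each sample and releases the ordered list of results. It therefore suffices to study channels.

**Two measures of protection.** Taking infima over all unbiased $(\alpha,\epsilon)$-RDP channels, define
$$v_\alpha(\mathcal Z,z_*,\epsilon)=\inf\,\mathbb E_{P_{z_*}}\|Y-z_*\|^2,\qquad V_\alpha(\mathcal Z,\epsilon)=\inf\,\sup_{z\in\mathcal Z}\mathbb E_{P_z}\|Y-z\|^2 .$$
Then $v_\alpha/d$ is the best MSE lower bound that $(\alpha,\epsilon)$-RDP implies at the target $z_*$, and $V_\alpha/d$ is the best one at the hardest target. Both are non-decreasing in $\alpha$. We call $\sup_z\mathbb E_{P_z}\|Y-z\|^2$ the *error* of a channel. Throughout, $c$ and $C$ denote positive absolute constants.

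## 4. Error Bound at a Given Target

The bound of Guo et al. holds at each target separately, so we begin with $v_\alpha$. Let
$$\Gamma^2=\min\{\operatorname{Tr}S:\ (z-z_*)(z-z_*)^\top\preceq S\ \text{ for all }z\in\mathcal Z\}.$$
All theorems are proved in Appendix B.

**Theorem 1.** *Let $z_*\in\mathcal Z$. If $2\le\alpha\le\infty$ and $\epsilon\ge1$, then*
$$\frac{\Gamma^2}{e^\epsilon-1}\le v_\alpha(\mathcal Z,z_*,\epsilon)\le\frac{12\pi\,\Gamma^2}{e^\epsilon}.$$
*If $1<\alpha<2$, then $v_\alpha(\mathcal Z,z_*,\epsilon)=0$ for every $\epsilon>0$.*

The lower bound is the argument of Nikolov & Tang (2023). The upper bounds show that, at a given target, higher orders add only a constant factor and lower orders give nothing. They use channels that favor $z_*$ at the expense of the other targets, as Nikolov and Tang did for $(0,\delta)$-DP. The quantity $V_\alpha$ rules out such favoritism.

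## 5. Error Bound at the Hardest Target

Define
$$\Phi_\alpha(d)=\sum_{k=1}^dk^{1-\alpha}.$$

**Theorem 2.** *For every compact $\mathcal Z\subset\mathbb R^d$, $1<\alpha<\infty$, $\epsilon\ge1$ and $0<\delta\le1$,*
$$V_\infty\Big(\mathcal Z,\ \epsilon+\frac{\log(1/\delta)}{\alpha-1}\Big)\le C\,\Phi_\alpha(d)\,\big(V_\alpha(\mathcal Z,\epsilon)+\delta\Delta^2\big).$$
*In particular,*
$$\frac{c}{\Phi_\alpha(d)}\,V_\infty\Big(\mathcal Z,\frac{\alpha\epsilon}{\alpha-1}\Big)\le V_\alpha(\mathcal Z,\epsilon)\le V_\infty(\mathcal Z,\epsilon).$$

**Observations.**

1. *Every lower bound for pure DP transfers to RDP.* For instance, $\Phi_3(d)<2$. On any data space in any dimension, $(3,\epsilon)$-RDP therefore protects as well as $1.5\epsilon$-DP, up to an absolute constant.

2. *No budget is lost above the guessing threshold.* Guessing any point of $\mathcal Z$ gives squared error at most $\Delta^2$, and Guo et al. interpret a bound above this level as perfect privacy. If $V_\alpha\ge\Delta^2$, taking $\delta=1$ gives $V_\alpha\le V_\infty\le2C\Phi_\alpha(d)V_\alpha$ at the same $\epsilon$.

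3. *The parameter $\delta$ is paid for in error.* The budget $\epsilon+\log(1/\delta)/(\alpha-1)$ is the one in Mironov's conversion from RDP to approximate DP. Here the result is pure DP, and $\delta$ need only be as small as the relative error $V_\alpha/\Delta^2$.

**Tightness.** For each fixed order, the factor $\Phi_\alpha(d)$ is optimal up to a constant. The constant is uniform through the transition at $\alpha=2$.

**Theorem 3.** *For every $1<\alpha<\infty$ and $d\ge1$, there are a finite $\mathcal Z\subset\mathbb R^d$ and $\epsilon\ge1$ such that*
$$V_\infty(\mathcal Z,\epsilon)\ge c\min\{\alpha-1,1\}\,\Phi_\alpha(d)\,\big(V_\alpha(\mathcal Z,\epsilon)+\Delta^2\big).$$

Combining this at order two with Theorem 2 at order three shows that the supremum of $(V_3+\Delta^2)/(V_2+\Delta^2)$ over $\mathcal Z\subset\mathbb R^d$ and $\epsilon\ge1$ is $\Theta(\log d)$. So at the hardest target, any argument that uses only order two can miss a logarithmic factor.

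For $\alpha\ge2$, the coefficient $1/(\alpha-1)$ in the budget is also optimal. Lowering it costs a power of $d$.

**Theorem 4.** *Fix $2\le\alpha<\infty$ and $0\le\beta<1/(\alpha-1)$. There is $\eta>0$ such that, for all large $d$, some finite $\mathcal Z\subset\mathbb R^d$, $\epsilon\ge1$ and $\delta\in(0,1]$ satisfy*
$$V_\infty\big(\mathcal Z,\epsilon+\beta\log(1/\delta)\big)\ge d^{\eta}\big(V_\alpha(\mathcal Z,\epsilon)+\delta\Delta^2\big).$$

## 6. Error Bound From General Accountants

Theorem 2 is a special case of a result about arbitrary moments of the privacy loss. Let $\psi:[1,\infty)\to[1,\infty)$ be non-decreasing, and let $\psi(\infty)$ be its limit. Call a channel *$(\psi,\epsilon,\delta)$-private* if, for all $z,z'$ and $\Lambda=dP_z/dP_{z'}$,
$$\mathbb E_{P_z}\big[\psi(e^{-\epsilon}\Lambda)\,;\ \Lambda>e^\epsilon\big]\le\delta .$$

**Theorem 5.** *Let $\Phi=\max\{1,\sum_{k=1}^d1/\psi(k)\}$, $\epsilon\ge1$ and $0<\delta\le1$. If an unbiased $(\psi,\epsilon,\delta)$-private channel on $\mathcal Z\subset\mathbb R^d$ has error $V_0$, then*
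$$V_\infty(\mathcal Z,\epsilon)\le C\,\Phi\,(V_0+\delta\Delta^2).$$
*Moreover, $C\Phi$ can be replaced by a constant depending only on $\psi$ if and only if $\sum_{k\ge1}1/\psi(k)<\infty$.*

For example, $\psi(t)=t\log^\gamma(et)$ with $\gamma\ge0$ matches pure DP in all dimensions exactly when $\gamma>1$.

The theorem also covers approximate DP. An $(\epsilon,\delta_0)$-DP channel satisfies $P_z(\Lambda>2e^\epsilon)\le2\delta_0$. If $0<\delta_0\le1/(2d)$, taking $\psi\equiv d$ gives $V_\infty(\mathcal Z,\epsilon+\log2)\le C(V_0+2d\delta_0\Delta^2)$.

**The conversion.** The obstacle to pure DP is the set of outputs whose likelihood ratio exceeds $e^\epsilon$. Discarding them would introduce bias. We instead group them by the dyadic factor $L$ by which they exceed it. An output in group $L$ is scaled down, released more often to compensate, and hidden in a Poisson sum of randomly signed decoys. The decoys for group $L$ add variance proportional to $L/\psi(L)$. Groups of very small weight, and all groups with $L>d$, are handled together by one Gaussian. Summing $L/\psi(L)$ over dyadic $L\le d$ gives $\Phi$, up to a constant.

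Several ingredients have precedents. Decoys appear in subset selection (Ye & Barg, 2018), random signs in the count sketch (Charikar et al., 2002), and a measure shared by all inputs in the privacy blanket (Balle et al., 2019).

## 7. Discussion

We determined how much the Rényi order can affect guarantees against unbiased reconstruction. Order two is the lowest order that protects each individual target. At the hardest target it can fall short of pure DP by a logarithmic factor, and any higher order removes that factor.

Closest in spirit, Shvets (2026) identifies a critical Rényi order for minimax channel design and compares the Rényi frontier with known pure DP formulas for distribution estimation. Our comparison holds over all compact data spaces. A separate line of work bounds arbitrary attacks under a prior on the target (Balle et al., 2022; Hayes et al., 2023; Cairney-Leeming et al., 2026). Those guarantees complement the prior-free ones studied here.

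**Limitations.**

1. Our results concern unbiased attacks and squared Euclidean error. A biased attack can have smaller MSE.

2. We study what follows from the privacy parameters alone. A particular learner may be much safer, as the Fisher information accounting of Guo et al. illustrates.

3. We have not optimized constants. The proof of Theorem 5 gives $C\le4\cdot10^6$, which is too large for numerical certificates. Theorems 2 and 3 also differ by a factor of $\alpha-1$ as $\alpha\to1$.

## References

- Balle, B., Bell, J., Gascón, A., and Nissim, K. The privacy blanket of the shuffle model. CRYPTO, 2019.
- Balle, B., Cherubin, G., and Hayes, J. Reconstructing training data with informed adversaries. IEEE S&P, 2022.
- Barnes, L. P., Chen, W.-N., and Özgür, A. Fisher information under local differential privacy. arXiv:2005.10783, 2020.
- Bun, M., Nelson, J., and Stemmer, U. Heavy hitters and the structure of local privacy. PODS, 2018.
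- Cairney-Leeming, M., Bombari, S., and Mondelli, M. A sharp transition in data reconstruction under differential privacy. arXiv:2609.37344, 2026.
- Carlini, N., et al. Extracting training data from large language models. USENIX Security, 2021.
- Chapman, D. G. and Robbins, H. Minimum variance estimation without regularity assumptions. Ann. Math. Statist., 1951.
- Charikar, M., Chen, K., and Farach-Colton, M. Finding frequent items in data streams. ICALP, 2002.
- Cheu, A., Smith, A., Ullman, J., Zeber, D., and Zhilyaev, M. Distributed differential privacy via shuffling. EUROCRYPT, 2019.
- Duchi, J., Jordan, M., and Wainwright, M. Minimax optimal procedures for locally private estimation. JASA, 2018.
- Duchi, J. and Rogers, R. Lower bounds for locally private estimation via communication complexity. COLT, 2019.
- Edmonds, A., Nikolov, A., and Ullman, J. The power of factorization mechanisms in local and central differential privacy. STOC, 2020.
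- Guo, C., Karrer, B., Chaudhuri, K., and van der Maaten, L. Bounding training data reconstruction in private (deep) learning. ICML, 2022.
- Hayes, J., Mahloujifar, S., and Balle, B. Bounding training data reconstruction in DP-SGD. NeurIPS, 2023.
- Lin, Y., Wang, E., Ma, Y.-A., and Wang, Y.-X. Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071, 2025.
- Mironov, I. Rényi differential privacy. IEEE CSF, 2017.
- Mukherjee, P. and Lokam, S. On the query complexity of training data reconstruction in private learning. arXiv:2303.16372, 2023.
- Nikolov, A. and Tang, H. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. arXiv:2301.13850, 2023.
- Shvets, A. The critical Rényi order for sharp minimax channel design. arXiv:2603.21197, 2026.
- Tsybakov, A. *Introduction to Nonparametric Estimation.* Springer, 2009.
- Ye, M. and Barg, A. Optimal schemes for discrete distribution estimation under locally differential privacy. IEEE Trans. Inf. Theory, 2018.

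## Appendix A. Three Lemmas

For a finite measure $\mu$ on $\mathbb R^d$, write $|\mu|$ for its mass. Its first and second moments are $\int y\,d\mu$ and $\int\|y\|^2d\mu$. Let $\nu_0$ be the unit point mass at the origin.

The first lemma is a Gaussian form of the half-space mechanism of Duchi et al. (2018).

**Lemma A.1.** *Let $S\succeq0$, $G=\mathcal N(0,\frac\pi2S)$ and $0\le t\le1$. If $xx^\top\preceq t^2S$, there is a probability measure $G_x$ with mean $x$ and second moment $\frac\pi2\operatorname{Tr}S$ such that $(1-t)G\le G_x\le(1+t)G$.*

*Proof.* Write $x=S^{1/2}u$ with $\|u\|\le t$. Reweight the law of a standard Gaussian vector $\xi$ by $1+\|u\|\operatorname{sign}\langle\xi,u\rangle$. This changes its mean to $\sqrt{2/\pi}\,u$ and preserves the expectations of even functions. Let $G_x$ be the resulting law of $\sqrt{\pi/2}\,S^{1/2}\xi$. ∎

**Lemma A.2.** *Suppose a channel has error at most $V$. Let $z_0,z_1\in\mathcal Z$ have midpoint $\bar z$, and let $m=P_{z_0}\wedge P_{z_1}$ be the measure whose density is the minimum of their densities. Then*
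$$\int\|y-\bar z\|^2dm+\tfrac14\|z_0-z_1\|^2\,|m|\le V.$$

*Proof.* Integrate the identity $\|y-\bar z\|^2+\frac14\|z_0-z_1\|^2=\frac12\|y-z_0\|^2+\frac12\|y-z_1\|^2$ against $m$, and use $m\le P_{z_0}$ and $m\le P_{z_1}$. ∎

The last lemma supplies the hard data spaces. Its lower bound controls a posterior mean through one-dimensional marginals, in the manner of Barnes et al. (2020).

**Lemma A.3.** *Let $J\ge1$ and $N=4J^2$. Let $k_1,\dots,k_J\ge1$ be distinct powers of two, and let $L_1,\dots,L_J\ge1$ satisfy $N\sum_jk_jL_j\le d$. There is a finite $\mathcal Z\subset\mathbb R^d$ with $\Delta\le1$ and the following properties.*

*(a) We have $\displaystyle V_\infty(\mathcal Z,\log N)+1\ge\frac{N}{1024\,d}\Big(\sum_j\sqrt{k_j}\,L_j\Big)^2$.*

*(b) For each $0<\theta\le1/4$, some unbiased channel with error at most $2/\theta$ satisfies the following. For each $z$ there are events $E_1,\dots,E_J$ with $P_z(E_j)\le\theta Nk_jL_j/d$ such that every ratio $dP_z/dP_{z'}$ is at most $NL_j$ on $E_j$ and at most $2$ outside $\bigcup_jE_j$.*

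*Proof.* Take $k_j$ tokens of each type $j$, and write $j(t)$ for the type of token $t$. Give each token a uniform position $I_t\in\{1,\dots,d\}$ and a uniform sign $\sigma_t$, all independently. Call a token *isolated* if no other token has the same position. Since $\sum_jk_j\le d/4$, each token is isolated with probability at least $3/4$. Define
$$z=\sum_{t\text{ isolated}}\frac{NL_{j(t)}}{4d}\,\sigma_te_{I_t},\qquad g=\sum_t\sqrt{\frac d{k_{j(t)}}}\,\sigma_te_{I_t}.$$
Let $\mathcal Z$ be the set of possible values of $z$. Then $\|z\|_1\le1/4$, and
$$\mathbb E\langle g,z\rangle\ge\frac{3N}{16\sqrt d}\sum_j\sqrt{k_j}\,L_j.\tag{1}$$

(a) Fix a unit vector $u$. Then $\langle g,u\rangle=\sum_t\xi_t$, where the variables $\xi_t=\sqrt{d/k_{j(t)}}\,\sigma_tu_{I_t}$ are independent and symmetric, with $\sum_t\mathbb E\xi_t^2=J$. Because the $k_j$ are distinct powers of two, for every $s>0$,
$$\sum_t\mathbb P(|\xi_t|>s)=\frac1d\sum_{i=1}^d\ \sum_{j:\,k_j<du_i^2/s^2}k_j\le\frac2{s^2}.$$
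Integrating this tail bound gives
$$\sum_t\mathbb E\big[|\xi_t|;\,|\xi_t|>\sqrt N\big]\le\frac4{\sqrt N},\qquad\sum_t\mathbb E\big[\xi_t^4;\,|\xi_t|\le\sqrt N\big]\le4N.$$
Hence $W=\sum_t\xi_t\mathbf 1\{|\xi_t|\le\sqrt N\}$ satisfies $\mathbb EW^4\le3J^2+4N\le5N$. For any random variable $0\le\varphi\le N$ with $\mathbb E\varphi=1$, it follows that
$$\mathbb E[\varphi\langle g,u\rangle]\le N\cdot\frac4{\sqrt N}+(\mathbb E\varphi W^4)^{1/4}\le6\sqrt N.$$

Now pass $z$ through an unbiased $(\log N)$-DP channel with error $V$, obtaining $Y$. Given $Y$, the posterior law of the positions and signs has density at most $N$ relative to the prior. Therefore $\|\mathbb E[g\mid Y]\|\le6\sqrt N$. By unbiasedness,
$$\mathbb E\langle g,z\rangle=\mathbb E\langle g,Y\rangle=\mathbb E\big\langle\mathbb E[g\mid Y],Y\big\rangle\le6\sqrt N\sqrt{V+1}.$$
Comparing with (1) proves (a).

(b) For each $i$, output $\operatorname{sign}(z_i)e_i/\theta$ with probability $\theta|z_i|$. With a further probability $\theta$, output a uniform element of $\{\pm e_i/\theta:i\le d\}$. Otherwise output $0$. The mean is $z$ and the second moment is at most $2/\theta$.

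Fix a token configuration that gives $z$. Let $E_j$ consist of the outputs $\sigma_te_{I_t}/\theta$ for its isolated tokens of type $j$. Each of these has probability $\theta(NL_j+2)/(4d)\le\theta NL_j/(2d)$ under $P_z$, and at least $\theta/(2d)$ under every $P_{z'}$. Every other nonzero output has ratio at most $1$. The output $0$ has probability at least $1/2$ under every input, so its ratio is at most $2$. ∎

## Appendix B. Proofs

We prove Theorem 5 before Theorem 2, which follows from it.

### Proof of Theorem 1

Translate so that $z_*=0$.

*Lower bound.* If $\alpha\ge2$, the channel is $(2,\epsilon)$-RDP. Let $M=\mathbb E_{P_0}YY^\top$, which we may assume finite. For every $z$ and $u$, Cauchy–Schwarz gives the HCRB:
$$\langle u,z\rangle^2=\Big(\mathbb E_{P_0}\Big[\langle u,Y\rangle\Big(\frac{dP_z}{dP_0}-1\Big)\Big]\Big)^2\le(e^\epsilon-1)\,u^\top Mu.$$
Thus $\Gamma^2\le(e^\epsilon-1)\operatorname{Tr}M$.

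*Upper bounds.* Let $S_0$ attain $\Gamma^2$, and let $p,\theta\in(0,1)$. Apply Lemma A.1 with $S=9S_0/\theta^2$ and $t=1/3$, and set
$$P_0=(1-p)\nu_0+pG,\qquad P_z=(1-\theta)\nu_0+\theta G_{z/\theta}\quad(z\ne0).$$
This channel is unbiased, and its squared error at $0$ is $\frac{9\pi}2\Gamma^2p/\theta^2$. Since $S_0\neq0$, the measure $G$ has no atom.

Take $\theta=\frac12$ and $p=\frac23e^{-\epsilon}$. Away from the origin, $dP_z/dP_0\le4\theta/(3p)=e^\epsilon$. All other likelihood ratios are at most $2\le e^\epsilon$. So the channel is $\epsilon$-DP, with squared error $12\pi\Gamma^2e^{-\epsilon}$ at $0$.

If $\alpha<2$, choose $2<b<\alpha/(\alpha-1)$ and take $p=\theta^b$ instead. For nonzero $z,z'$, the values of $\mathbb E\Lambda^{\alpha-1}$ for the ordered pairs $(z,0)$, $(0,z)$ and $(z,z')$ are at most
$$\frac{(1-\theta)^\alpha}{(1-p)^{\alpha-1}}+\theta\Big(\frac{4\theta}{3p}\Big)^{\alpha-1},\qquad\frac{(1-p)^\alpha}{(1-\theta)^{\alpha-1}}+p\Big(\frac{3p}{2\theta}\Big)^{\alpha-1},\qquad1-\theta+2^{\alpha-1}\theta,$$
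respectively. As $\theta\to0$, all three tend to $1$, while $p/\theta^2\to0$. ∎

### Proof of Theorem 5

Put $N=e^\epsilon$ and $V=V_0+\delta\Delta^2$, which we may assume finite. Keeping $V$ fixed, increase $\delta$ to $\min\{1,V/\Delta^2\}$. The privacy hypothesis still holds, and $\delta\Delta^2\le V$. We construct an unbiased $\epsilon$-DP channel with error at most $C\Phi V$.

**Step 1: a reference measure.** Choose $z_0,z_1\in\mathcal Z$ at distance $\Delta$, and translate their midpoint to the origin. Then $\|z\|\le\Delta$ on $\mathcal Z$. Let $m=P_{z_0}\wedge P_{z_1}$ and $M=\int yy^\top dm$. Lemma A.2 and $|m|\le1$ give
$$\operatorname{Tr}M\le V,\qquad|m|\le4\delta.$$

Fix $z$, and let $f=N^{-1}dP_z/dm$, with $f=\infty$ on the singular part. Then $Nf$ is the larger of the likelihood ratios against $z_0$ and $z_1$, so
$$\int_{f>1}\psi(f)\,dP_z\le2\delta.\tag{2}$$
In particular $P_z(f>1)\le2\delta$. Using $\|y\|^2\le2\|y-z\|^2+2\Delta^2$, we get
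$$\int_{f>1}\|y\|^2dP_z\le2V+4\delta\Delta^2\le6V.\tag{3}$$

Let $L$ range over the powers of two in $[1,d]$, which we call *levels*. Define
$$A_L=\{L<f\le2L\},\qquad a_L=P_z(A_L),\qquad q_L=a_L\psi(L),\qquad w_L=\frac L{\Phi\,\psi(L)}.$$
Let $A_\infty\subseteq\{f>d\}$ be the rest of $\{f>1\}$. By (2) and the inequality $L/\psi(L)\le2\sum_{L/2<k\le L}1/\psi(k)$,
$$\sum_Lq_L\le2\delta,\qquad\sum_Lw_L\le2.$$
Call $L$ *heavy* if $Nw_L\ge1$, and *light* otherwise. This classification does not depend on $z$.

**Step 2: the light levels and $A_\infty$.** Let $A$ be the union of the sets $A_L$ over light $L$. Since $La_L=\Phi w_Lq_L$,
$$\int_A(Nf)^2dm=N\int_Af\,dP_z\le2\Phi\sum_{L\text{ light}}Nw_Lq_L\le4\delta\Phi.$$
By Cauchy–Schwarz, the vector $x'=\int_Ay\,dP_z=\int_AyNf\,dm$ satisfies $x'x'^\top\preceq4\delta\Phi M$.

Next, (2) gives $P_z(A_\infty)\le2\delta/\psi(d)\le2\delta\Phi/d$. By (3) and Cauchy–Schwarz, $x''=\int_{A_\infty}y\,dP_z$ satisfies $\|x''\|^2\le12\delta\Phi V/d$. Hence $x=(x'+x'')/\delta$ satisfies
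$$xx^\top\preceq S:=\frac\Phi\delta\Big(8M+\frac{24V}dI\Big),\qquad\operatorname{Tr}S\le\frac{32\,\Phi V}\delta.$$
The matrix $S$ does not depend on $z$. Lemma A.1 with $t=1$ gives $G$ and $G_x\le2G$. The measure $\delta G_x$ has first moment $x'+x''$. Both $\delta G_x$ and $\delta G$ have second moment at most $51\Phi V$.

**Step 3: the heavy levels.** Fix a heavy $L$ and put $\lambda=\Phi\,\psi(L)^2/\delta$. Let $\Pi$ be a Poisson process on $\mathbb R^d\times\{\pm1\}$ with the finite intensity $\lambda\,m\otimes\mathrm{Unif}\{\pm1\}$. Let $Q_L$ be the law of
$$F(\Pi)=\frac1{\psi(L)}\sum_{(y,\sigma)\in\Pi}\sigma y.$$
This law does not depend on $z$. It has mean zero and second moment $\lambda\operatorname{Tr}M/\psi(L)^2\le\Phi V/\delta$.

Suppose $a_L>0$; otherwise $q_L=0$ and the term $q_LQ_{L,z}$ below is omitted. Form $\Pi_z$ from $\Pi$ by deleting all points in $A_L\times\{\pm1\}$ and inserting one point $(y,+1)$, where $y\sim P_z(\cdot\mid A_L)$ is independent of $\Pi$. Let $Q_{L,z}$ be the law of $F(\Pi_z)$. The undeleted points contribute mean zero, so
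$$q_L\int y\,dQ_{L,z}=\int_{A_L}y\,dP_z,\qquad q_L\int\|y\|^2dQ_{L,z}\le\frac{q_L\Phi V}\delta+\int_{A_L}\|y\|^2dP_z.\tag{4}$$
The inequality uses $\psi(L)\ge1$.

We now compare $Q_{L,z}$ with $Q_L$. Since $L$ is heavy, the expected number of points of $\Pi$ in $A_L\times\{\pm1\}$ is
$$h=\lambda\,m(A_L)\le\frac{\lambda a_L}{NL}=\frac{q_L}{\delta Nw_L}\le2.$$
For each of the two processes, the restrictions to $A_L\times\{\pm1\}$ and to its complement are independent. On the complement their laws agree. On $A_L\times\{\pm1\}$, the configuration consists of a single point in $dy\times\{+1\}$ with probability $\frac12e^{-h}\lambda\,m(dy)$ under $\Pi$, and with probability $Nf(y)\,m(dy)/a_L$ under $\Pi_z$. No other configuration occurs under $\Pi_z$.

The density of the law of $\Pi_z$ relative to that of $\Pi$ is therefore at most $4e^2NL/(\lambda a_L)=4e^2N\delta w_L/q_L$. Applying $F$ and using $4e^2<30$,
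$$q_LQ_{L,z}\le30N\,\delta w_LQ_L.\tag{5}$$

**Step 4: assembling the channel.** Define
$$T_z=\delta G_x+\sum_{L\text{ heavy}}q_LQ_{L,z},\qquad B=m+\delta\nu_0+\delta G+\sum_{L\text{ heavy}}\delta w_LQ_L.$$
By Step 2, (3) and (4), the measure $T_z$ has mass at most $3\delta$, first moment $\int_{f>1}y\,dP_z$, and second moment at most $59\Phi V$. The measure $B$ does not depend on $z$. It has mass at most $8\delta$ and second moment at most $54\Phi V$.

Let $c_z=P_z(f>1)+3\delta-|T_z|\in[0,5\delta]$, and put
$$R_z=P_z|_{\{f\le1\}}+T_z+c_z\nu_0+60B.$$
We have $P_z|_{\{f\le1\}}\le Nm$. Together with (5), $G_x\le2G$ and $N\ge2$, this gives
$$60B\le R_z\le(30N+60)B\le60NB.$$
Thus $R_z\le NR_{z'}$ for all $z,z'$. Moreover, every $R_z$ has the same mass $\kappa=1+3\delta+60|B|\le484$. Its first moment is $z+b$, where $b=60\int y\,dB$ does not depend on $z$.

The new channel draws $X\sim R_z/\kappa$ and outputs $Y=\kappa X-b$. It is $\epsilon$-DP and unbiased. Finally,
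$$\begin{aligned}\mathbb E\|Y-z\|^2&=\kappa^2\,\mathbb E\|X-\mathbb EX\|^2\le\kappa\int\|y-z\|^2dR_z\\&\le\kappa\big(V+2(59+60\cdot54)\Phi V+2\cdot485\,\delta\Delta^2\big)\le4\cdot10^6\,\Phi V.\end{aligned}$$
Here the first part of $R_z$ contributes at most $V$. The remaining parts have total mass at most $485\delta$, and on them we used $\|y-z\|^2\le2\|y\|^2+2\Delta^2$. This proves the bound. It also shows that convergence of $\sum_k1/\psi(k)$ gives a constant independent of $d$.

**Step 5: convergence is necessary.** Suppose $\sum_k1/\psi(k)=\infty$. For $i\ge0$, let $n_i\le\infty$ be the number of integers $k\ge1$ with $\psi(k)\le2^i$. Then $\sum_in_i2^{1-i}\ge\sum_k1/\psi(k)=\infty$. So we can choose a finite set $\mathcal I$ of indices and integers $L_i\ge1$ with $\psi(L_i)\le2^i$ such that $\Psi=\sum_{i\in\mathcal I}L_i2^{-i}$ is as large as we like.

Apply Lemma A.3 with types indexed by $\mathcal I$ and
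$$K=4^{\max\mathcal I},\qquad k_i=K4^{-i},\qquad d=NK\Psi,\qquad\theta=1/4.$$
Here $d$ is an integer and $N\sum_ik_iL_i\le d$. The channel in part (b) has error at most $8$ and satisfies
$$\mathbb E_{P_z}[\psi(\Lambda/N);\,\Lambda>N]\le\frac{\theta N}d\sum_ik_iL_i2^i=\frac14.$$
It is therefore $(\psi,\log N,1)$-private, with $V_0+\Delta^2\le9$. Part (a) gives $V_\infty(\mathcal Z,\log N)\ge\Psi/1024-1$, which is unbounded. ∎

### Proof of Theorem 2

Let $\psi(t)=t^{\alpha-1}$ and $\epsilon'=\epsilon+\log(1/\delta)/(\alpha-1)$. An $(\alpha,\epsilon)$-RDP channel satisfies $\mathbb E_{P_z}[(e^{-\epsilon'}\Lambda)^{\alpha-1}]\le\delta$, so it is $(\psi,\epsilon',\delta)$-private. Apply Theorem 5 and take the infimum over channels to obtain the first claim.

For the second, take $\delta=e^{-\epsilon}$. The Bretagnolle–Huber inequality states that $|P\wedge Q|\ge\frac12e^{-\mathrm{KL}(P\|Q)}$ (Tsybakov, 2009, Lemma 2.6). By Jensen's inequality, $(\alpha,\epsilon)$-RDP implies $\mathrm{KL}(P_z\|P_{z'})\le\epsilon$. Lemma A.2 then gives $V_\alpha(\mathcal Z,\epsilon)\ge e^{-\epsilon}\Delta^2/8$, which absorbs the term $\delta\Delta^2$. ∎

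### Proof of Theorem 3

First consider $\mathcal Z=\{0,e_1\}$ and $\epsilon=1$. Theorem 1 gives $V_\infty\ge\Delta^2/(e-1)$. Since $V_\alpha\le V_\infty$, we get $V_\infty/(V_\alpha+\Delta^2)\ge1/e$. This settles all cases in which $\min\{\alpha-1,1\}\Phi_\alpha(d)$ is bounded by an absolute constant, including $d<256$ and $\alpha>3$. For $d\ge256$ and $1<\alpha\le3$, it now suffices to find a space with
$$\frac{V_\infty}{V_\alpha+\Delta^2}\ge c(\alpha-1)\Phi_\alpha(d)-1.\tag{6}$$

With the convention $1/0=\infty$, set
$$J=\Big\lfloor\min\Big\{\frac{\log_2d}8,\frac1{|\alpha-2|}\Big\}\Big\rfloor\ge1,\qquad N=4J^2,\qquad\epsilon=\log N.$$
Then $N4^J\le4\cdot16^J\le d$. Let $T\ge1$ be the largest power of two with $N4^JT\le d$. Put $(K,L)=(1,T)$ if $\alpha\le2$, and $(K,L)=(T,1)$ otherwise. Apply Lemma A.3 with
$$k_j=K4^{J-j},\qquad L_j=2^jL,\qquad\theta=\frac{\alpha-1}{8JL^{\alpha-1}}\le\frac14.$$
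Its hypothesis holds because $N\sum_jk_jL_j\le N4^JT\le d$. Since $N4^JT>d/2$, part (a) gives $V_\infty+1\ge J^2L/2048$.

Since $J|\alpha-2|\le1$, we have $\sum_jk_jL_j^\alpha\le2J4^JTL^{\alpha-1}$. The channel in part (b) therefore satisfies
$$\frac{\mathbb E_{P_z}\Lambda^{\alpha-1}}{N^{\alpha-1}}\le\Big(\frac2N\Big)^{\alpha-1}+\frac{\theta N}d\sum_jk_jL_j^\alpha\le2^{1-\alpha}+\frac{\alpha-1}4\le1.$$
The last inequality holds at $\alpha=1$ and $\alpha=3$, and hence between them by convexity. So the channel is $(\alpha,\epsilon)$-RDP, and $V_\alpha+\Delta^2\le3/\theta$. It follows that
$$\frac{V_\infty}{V_\alpha+\Delta^2}\ge c(\alpha-1)JL^{2-\alpha}-1.$$

If $\alpha\le2$, then $L\ge d/(8\cdot16^J)$, so $L^{2-\alpha}\ge d^{2-\alpha}/128$. If $\alpha>2$, then $L=1$. In both cases $L^{2-\alpha}\ge\max\{1,d^{2-\alpha}\}/128$. On the other hand,
$$\Phi_\alpha(d)\le1+\int_1^dt^{1-\alpha}dt\le\max\{1,d^{2-\alpha}\}\Big(1+\min\Big\{\log d,\frac1{|\alpha-2|}\Big\}\Big)\le17J\max\{1,d^{2-\alpha}\}.$$
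This proves (6). ∎

### Proof of Theorem 4

Let $n=d-1$ and $r=n^{-(\alpha-1)/\alpha}$, with $d$ large enough that $r\le1/8$. Let $U=\{\pm e_1,\dots,\pm e_n\}\subset\mathbb R^n$, and set
$$\mathcal Z=\{(s,rg):s\in\{\pm1\},\ g\in U\},\qquad\epsilon=\log(9/r),\qquad\delta=r.$$

*An RDP channel.* On input $(s,rg)$, output:

- $(s/(1-4r),0)$ with probability $1-3r$;
- $(-s/(1-4r),0)$ with probability $r$;
- $(0,g)$ with probability $r$;
- $(0,g')$, with $g'$ uniform on $U$, with probability $r$.

This channel is unbiased, with error at most $(1-2r)/(1-4r)^2+2r-1\le Cr$. The output $(0,g)$ has probability at most $2r$ and likelihood ratio at most $3n$. Every other output has ratio at most $1/r$. Since $n^{\alpha-1}=r^{-\alpha}$ and $\alpha\ge2$,
$$\mathbb E\Lambda^{\alpha-1}\le r^{1-\alpha}+2r(3n)^{\alpha-1}=(1+2\cdot3^{\alpha-1})\,r^{1-\alpha}\le(9/r)^{\alpha-1}.$$
Hence $V_\alpha(\mathcal Z,\epsilon)+\delta\Delta^2\le Cr$.

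*A lower bound for pure DP.* Let $N=e^{\epsilon+\beta\log(1/\delta)}=9r^{-1-\beta}$, and consider an unbiased $(\log N)$-DP channel with error $V$. Take densities relative to a common dominating measure. Let $p_g$ be the density on input $(1,rg)$, and let $\bar p=\mathbb E_gp_g$ for uniform $g\in U$. Let $m$ be the minimum of the densities on the inputs $(1,re_1)$ and $(-1,re_1)$.

Lemma A.2 gives $\int m\le V$, and privacy gives $p_g\le Nm$. Since $\mathbb E_g\,gg^\top=I/n$, Cauchy–Schwarz gives the pointwise bound
$$\|\mathbb E_g[g\,p_g]\|^2\le\frac{\mathbb E_gp_g^2}n\le\frac{Nm\bar p}n.$$
Write $y'$ for the last $n$ coordinates of the output. By unbiasedness and Cauchy–Schwarz,
$$r=\int\big\langle\mathbb E_g[g\,p_g],y'\big\rangle\le\Big(\frac Nn\int m\Big)^{1/2}\Big(\int\|y'\|^2\bar p\Big)^{1/2}\le\sqrt{\frac Nn}\,(V+r^2).$$
Therefore
$$\frac Vr\ge\sqrt{\frac nN}-r=\frac13\,r^{-\frac12\left(\frac1{\alpha-1}-\beta\right)}-r.$$
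Because $\beta<1/(\alpha-1)$, the right-hand side grows as a positive power of $d$. Any smaller positive exponent serves as $\eta$. ∎
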